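# The Price of a Surrogate: Minimax Limits of Surrogate-Powered Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate-powered inference (SPI) corrects a regression fitted to $n$ validated labels by using $K$ surrogates. With $p$ coefficients, the oracle correction involves an unknown $p\times pK$ weighting matrix. We determine how many labels it costs to match this oracle, for least squares with a known joint law of covariates and surrogates. When these variables are independent random signs and $1\ll p\ll K\ll n$, we find the minimax price over all estimators exactly. It rises from $1$ to $3/2$ labels per surrogate along an explicit curve in $n/(pK)$. On the same design, every method that learns the weighting matrix from a separate sample pays at least $(1-o(1))p$ labels per surrogate once $n\gg p^2K$. For covariates of constant norm, a spectral formula bounds the price from both sides under moment and leverage conditions. If only $K_*$ surrogates are active, $n\gg p+K_*\log(eK/K_*)$ labels suffice under boundedness conditions. Finally, on the sign design with $1\ll p\ll n$ and a small fixed labeling fraction, no adaptive labeling scheme reaches the oracle when $K\gtrsim n$.

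## 1 Introduction

Surrogate labels are cheap, but deciding how to weight them uses up validated labels. Chen et al. (2025) study this tension for a regression with $p$ coefficients and $K$ surrogates. Their Base-SPI estimator fits a working regression to each surrogate, and combines the resulting $q=pK$ nuisance estimates through a $p\times q$ matrix $\Gamma$. Their analysis makes the error from estimating the optimal matrix $\Gamma_0$ negligible when $q^2=o(n)$. SPI+ relaxes this requirement by assuming that $\Gamma_0$ is sparse, and SPI++ adds adaptive labeling.

We ask how far these guarantees can be improved by any method. We say that a method pays a *price* of $c$ labels if its mean squared error exceeds that of the Base-SPI oracle by a fraction $c/n$, measured against the size of the outcome. We treat least squares, with the law of the covariates and surrogates known.

Counting control variates suggests a price of $p$ labels per surrogate. The correct order can be much smaller. Suppose that the covariates and surrogates are independent signs, $1\ll p\ll K\ll n$, and $n/(pK)\to t$. We prove that the minimax price per surrogate converges to
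$$
g(t)=\begin{cases}1+2t(1-t),&0\le t\le 1/2,\\ 3/2,&1/2\le t\le\infty.\end{cases}\tag{1}
$$
The lower bound covers all estimators, including biased and nonlinear ones. The upper bound is attained by an unbiased estimator, with no model for the outcome.

The explanation is spectral. For covariates of constant norm, the gain of the oracle is a quadratic form with eigenvalues $t_j\in[0,1]$. The cost of learning $\Gamma_0$ is governed by $\sum_jt_j$. The cost of matching its variance is governed by $\sum_j(1-\sqrt{1-t_j})^2$. On the sign design these sums are $pK$ and about $3K/2$.

We then turn to the two refinements of Base-SPI. No penalty removes this gap when the matrix is learned from a separate sample. Under boundedness conditions, an estimator outside the SPI class meets the oracle with a much weaker sparsity requirement than SPI+. Adaptive labeling does not move the threshold $K\asymp n$ on the sign design, provided that $1\ll p\ll n$ and the labeling fraction is small and fixed.

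### 1.1 Related Work and Methodological Contributions

For jointly Gaussian data, estimating the coefficients of $q$ control variates multiplies the variance by $(n-2)/(n-q-2)$, a price of about $q$ (Lavenberg and Welch, 1981). Portier and Segers (2019) allow $q$ to grow without Gaussianity. These results do not use the fact that the score and all the SPI control variates share the covariate vector as a factor.

Matrix-weighted augmentation goes back to Chen and Chen (2000), while Angelopoulos et al. (2023) tune a single scalar. Kluger et al. (2025) point out that a full matrix can be unstable and consider diagonal matrices. Qian et al. (2024) recommend scalar weights on empirical grounds, and Chen, Bai and Zhu (2026) tabulate the population loss from such restrictions. With many predictors, Cowen-Breen et al. (2026) prove minimax optimality for a fixed covariance matrix, and Kania et al. (2026) study the cost of adaptation in testing. To our knowledge, the minimax cost of competing with the matrix oracle in regression had not been determined.

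Several of our tools are borrowed.

- The efficient augmentation of Robins et al. (1994) points along the covariate vector. Imputation-based methods exploit this (Breslow et al., 2009; Ji et al., 2025), and we do not claim that idea.
- Our estimator is a second-order U-statistic of the kind used by Robins et al. (2008).
- Gaussian priors are a standard route to second-order lower bounds (Golubev and Härdle, 2000) and to random-design lower bounds (Mourtada, 2022).
- Vaškevičius and Zhivotovskiy (2023) show, in a prediction problem, that leaving the comparison class can improve regret.

The contributions here are the spectral price, the exact curve (1), the separation from matrix estimation, and the consequences for sparsity and adaptive labeling.

### 1.2 Organization of the Paper

Section 2 defines the price and gives the main theorems. Section 3 concerns regularization, and Section 4 concerns adaptive labeling. Section 5 discusses what remains open. All proofs are in the Appendix.

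## 2 Base-SPI: The Price of Matching the Oracle

### 2.1 Problem Setup

Let $z=(x,s)\in\mathbb R^p\times\mathbb R^K$ have a known law $\mu$, called the *design*. This is the limit of an abundant unlabeled sample. We whiten the covariates, so that $\mathbb Exx^\top=I_p$, and measure error in these coordinates. We observe $n\ge2$ independent copies of $(z,y)$ from an unknown law $P$ with marginal $\mu$. The target is $\beta_0=\mathbb E(xy)$, and the scaled risk is
$$\mathcal R(\hat\beta)=n\,\mathbb E\|\hat\beta-\beta_0\|^2 .$$

Put $r=y-x^\top\beta_0$ and $e=s-\mathbb E(sx^\top)x$. With least-squares working models, the influence functions in SPI are $\psi=xr$ and $\eta=e\otimes x\in\mathbb R^q$. Assume that $\Sigma_\eta=\mathbb E\eta\eta^\top$ is finite and nonsingular, and write $\tilde\eta=\Sigma_\eta^{-1/2}\eta$. Define
$$
V(\Gamma)=\mathbb E\|\psi-\Gamma\eta\|^2,\qquad V_{LO}=V(0),\qquad V=V(\Gamma_0)=V_{LO}-\|\mathbb E\psi\tilde\eta^\top\|_F^2,
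$$
where $\Gamma_0$ minimizes $V(\Gamma)$. Under uniform labeling of a fraction $\pi$, Theorem 2 of Chen et al. (2025) gives the oracle a scaled asymptotic variance with trace
$$V_\pi=(1-\pi)V+\pi V_{LO}.$$
Thus $V\le V_\pi\le V_{LO}$, and $V$ is the benchmark as $\pi\to0$.

Call the design *normalized* if $\|x\|^2=p$ almost surely. For such a design, the price is
$$
c_n=\inf_{\hat\beta}\ \sup_P\ \frac{n\{\mathcal R(\hat\beta)-V\}}{p\,\mathbb Ey^2}.\tag{2}
$$
The infimum is over all estimators. The supremum is over all $P$ with marginal $\mu$ and $0<\mathbb Ey^2<\infty$. The oracle is attainable to first order exactly when $c_n\le o(n)$.

For a normalized design, define an operator $T$ on $\mathcal H=\{f\in L^2(\mu):\mathbb E(xf)=0\}$ by
$$\langle f,Tf\rangle=p^{-1}\|\mathbb E(xf\tilde\eta^\top)\|_F^2 .$$
It has finite rank $J$, and $0\preceq T\preceq I$ by Bessel's inequality. Let $t_1,\dots,t_J$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\phi_j$. Then
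$$
V/p=\mathbb Er^2-\sum_jt_j(\mathbb Er\phi_j)^2.\tag{3}
$$
Set
$$
\alpha_j=1-\sqrt{1-t_j},\qquad D=\sum_j\alpha_j^2 .
$$
Since $t_j/2\le\alpha_j\le t_j$, we have $\tfrac14\operatorname{tr}T^2\le D\le\operatorname{tr}T^2$. These quantities depend only on $\mu$.

**The sign design.** Let $z$ be uniform on $\{-1,1\}^{p+K}$, with $p\ge3$. The matrix $\mathbb E(xf\tilde\eta^\top)$ has entries $\mathbb E(x_ix_ls_kf)$. Hence $T$ has eigenvalue $1$ on the functions $s_k$, and eigenvalue $2/p$ on the $K\binom p2$ functions $s_kx_ix_l$ with $i<l$. Therefore
$$
\operatorname{tr}T=pK,\qquad D=K\Bigl\{1+\frac{p-1}{p-1+\sqrt{p(p-2)}}\Bigr\}=\Bigl\{\frac32+O(p^{-2})\Bigr\}K.\tag{4}
$$
The price is unchanged if $s$ undergoes an invertible linear map and a linear function of $x$ is added. The example therefore also covers surrogates with any nonsingular residual covariance.

**The block design.** Split the covariates into $B$ blocks of size $d=p/B$. Choose one block uniformly, fill it with independent signs multiplied by $\sqrt B$, and set the other coordinates to zero. Let $s$ consist of independent signs, independent of $x$. The case $B=1$ is the sign design, and $B=p$ corresponds to $p$ disjoint groups.

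### 2.2 Method

Given a kernel $S(z,z')$, we impute each label from the others and correct the imputation:
$$
\hat f_{-i}(z)=\frac1{n-1}\sum_{l\ne i}S(z,z_l)y_l,\qquad
\hat\beta_S=\frac1n\sum_{i=1}^n\Bigl[x_i\{y_i-\hat f_{-i}(z_i)\}+\int x\hat f_{-i}\,d\mu\Bigr].\tag{5}
$$

**Lemma 1.** *Let $f(z)=\mathbb E\{S(z,z_2)y_2\}$ and $h_{12}=x_1S(z_1,z_2)y_2$. Suppose that $xy$ and $h_{12}$ are square integrable. Then $\hat\beta_S$ is unbiased, and*
$$
\mathcal R(\hat\beta_S)\le\mathbb E\|x\|^2(y-f)^2+\frac{\mathbb E\|h_{12}\|^2+\mathbb E\langle h_{12},h_{21}\rangle}{n-1}.
$$

The oracle removes a fraction $t_j$ of the variance in direction $\phi_j$. Imputing a fraction $\alpha$ of that component removes a fraction $2\alpha-\alpha^2$, and its estimation noise costs about $\alpha^2$ labels. The cheapest way to tie with the oracle is therefore $\alpha=\alpha_j$. The next theorem shows that, for large $n$ and $D\gg p$, no estimator can pay appreciably less.

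**Theorem 2.** *Consider a normalized design.*

*(a) If every $\phi_j$ has a finite fourth moment, then for this fixed design*
$$\liminf_{n\to\infty}c_n\ \ge\ \bigl(\sqrt{D+p}-\sqrt p\bigr)^2\ \ge\ D-2\sqrt{pD}.$$

*(b) If $\sum_j\alpha_j^2\phi_j^2\le\Lambda D$ almost surely, then for every $n\ge2$*
$$c_n\le\frac{2n}{n-1}(p+\Lambda D).$$

The sign and block designs have $\Lambda=1$. On the sign design we can remove the factor two and let all dimensions grow together.

**Theorem 3.** *On the sign design, suppose that $p\to\infty$, $p/K\to0$, $K/n\to0$ and $n/(pK)\to t\in[0,\infty]$. Then $c_n/K\to g(t)$, with $g$ as in (1).*

The two ends of the curve have different causes. When $n\ll pK$, the best method learns one scalar per surrogate and concedes the rest of the oracle's gain, which is a fraction of at most $2/p$. When $n\ge pK/2$, it pays half a label more per surrogate and recovers that gain to leading order. It does so even though $n$ may be far smaller than the number $p^2K$ of entries in $\Gamma_0$.

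The same methods locate the first-order threshold and show that it depends on the covariates.

**Corollary 4.** *On the block design, $c_n\le 2n(p+3BK)/(n-1)$. If $32p\le\min(n,BK)$, then also $c_n\ge\min(n,BK)/24$. In particular, when $p=o(n)$, the oracle is attainable to first order if and only if $BK=o(n)$.*

The threshold is thus $K\asymp n$ for sign covariates and $pK\asymp n$ for disjoint groups.

## 3 SPI+: Limits of Regularizing the Weighting Matrix

SPI+ improves Base-SPI by estimating $\Gamma_0$ more carefully. To isolate what this approach can achieve, we give it a separate training sample of $n$ labels, from which it may compute any matrix $\hat\Gamma$. On a fresh sample, the linearized SPI estimator $\beta_0+n^{-1}\sum_i(\psi_i-\hat\Gamma\eta_i)$ has scaled risk $\mathbb EV(\hat\Gamma)$. Let $c_n^{\rm mat}$ denote (2) with this risk, minimized over $\hat\Gamma$.

**Theorem 5.** *For every normalized design with $J\ge1$,*
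$$c_n^{\rm mat}\ge\frac{\operatorname{tr}T}{(1+\sqrt{J/n})^2}.$$
*On the sign design, $c_n^{\rm mat}\ge pK/(1+p\sqrt{K/n})^2\ge\tfrac14\min(pK,\,n/p)$.*

The bound covers lasso, group lasso, and scalar, diagonal or low-rank matrices, with any tuning rule. In the setting of Theorem 3, the ratio $c_n^{\rm mat}/c_n$ diverges when $n\gg pK$. It is at least $(2/3-o(1))p$ when $n\gg p^2K$.

Up to a constant, the gap is closed by replacing the estimated correction $\hat\Gamma\eta$ with its projection onto the direction of $x$. Since $\psi$ is a multiple of $x$, this can only reduce the squared error, and it discards most of the estimation noise. The argument does not need a normalized design. We use two conditions.

- **(C1)** $\mathbb E(v^\top x)^4\le\kappa\|v\|^4$ for all $v\in\mathbb R^p$.
- **(C2)** $\Sigma_0\preceq\mathbb E(ee^\top\mid x)\preceq\lambda\Sigma_0$ almost surely, for some $\Sigma_0\succ0$.

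The matrix $\Sigma_0$ may be arbitrarily ill-conditioned. For $A\subseteq\{1,\dots,K\}$, let $V_A$ be the oracle variance when only the surrogates in $A$ are used.

**Theorem 6.** *Assume (C1) and (C2).*

*(a) There is an unbiased estimator of the form (5) such that, whenever $\mathbb E(y^2\mid z)\le1$,*
$$\mathcal R(\hat\beta)\le V+\frac{2\kappa p\,(p+\lambda K)}{n-1}.$$

*(b) Suppose also that $\|x\|^2\le\nu p$ and $n\ge5$. Fix $1\le K_*\le K$, and put $m=\lfloor(n-1)/4\rfloor$. There is an unbiased estimator such that, whenever $|y|\le1$,*
$$\mathcal R(\hat\beta)\le\min_{|A|=K_*}V_A+\frac pm\Bigl\{\kappa(p+\lambda K_*)+8\nu K_*\log\frac{eK}{K_*}\Bigr\}.$$

If $\Gamma_0$ involves at most $K_*$ surrogates, the minimum in (b) equals $V$. For bounded $\kappa,\lambda,\nu$, the excess risk is then $o(p)$ as soon as
$$p+K_*\log(eK/K_*)=o(n).$$

For comparison, Chen et al. (2025) require $s_*^2\log(pq)=o(n)$ for the lasso, and $pq_*^2(p\vee\log q)=o(n)$ for the group lasso. Here $s_*$ and $q_*$ count the nonzero entries and columns of $\Gamma_0$, and both are at least the number of active surrogates. On the sign design with $\mathbb E(y\mid z)=s^\top\gamma$ and $K_*$ nonzero coefficients, $s_*=q_*=pK_*$. Their conditions then demand at least $n\gg p^2K_*^2$ and $n\gg p^4K_*^2$, respectively.

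*Remark 1.* Theorem 6 concerns mean squared error with known $\mu$, whereas Chen et al. state asymptotic normality for general estimating equations. The estimator in (b) aggregates over all subsets of size $K_*$ and is not computationally efficient.

## 4 SPI++: Limits of Adaptive Labeling

We now let the procedure choose its labels. It knows $\mu$ and sees $z_1,\dots,z_N$ for an independent pool. It may label at most $n=\pi N$ subjects, one at a time, using everything observed so far. This includes multiwave schemes with any number of waves and a cap of $n$ labels. We compare it with the more lenient benchmark $V_\pi$. Put
$$L=\log(e/\pi),\qquad \rho=\frac{K}{K+nL}.$$

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. On the sign design, suppose that $\pi\le c$ and $CL/\rho\le p\le cn\rho$. Then for every adaptive labeling procedure and every estimator, some $P$ satisfies*
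$$\mathcal R(\hat\beta)\ge V_\pi+c\rho\,p\,\mathbb Ey^2 .$$

Fix a small $\pi$, and let $p\to\infty$ with $p=o(n)$. If $K/n$ stays bounded away from zero, so does $\rho$, and no procedure reaches the oracle. The same holds for the SPI++ oracle, whose variance is at most $V_\pi$. If $K=o(n)$, uniform labeling already suffices by Corollary 4. In this regime, adaptivity does not change the order of the number of surrogates that can be handled.

## 5 Discussion

The dimension $pK$ of the nuisance parameter describes the cost of learning the SPI weighting matrix, but it can greatly overstate the cost of matching its variance. On the sign design with $1\ll p\ll K\ll n$, the latter cost lies between one and one and a half labels per surrogate.

Our results have several limits. They concern least squares with a known design, and they do not provide confidence intervals. The lower bounds use outcomes with Gaussian noise, so the exact constants for binary outcomes remain open. Theorem 2 leaves a factor of $2\Lambda$ between its leading terms. We have not shown that the logarithm in Theorem 6(b) is necessary.

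Theorem 5 treats matrices learned from a separate sample. Some restriction of this kind is unavoidable, because an arbitrary in-sample matrix can reproduce essentially any estimator. The lower bounds in Section 2 cover in-sample fits as well.

Scores in generalized linear models are also scalar multiples of the covariate vector. It is natural to ask whether the same spectral quantity governs their price.

## Appendix: Proofs

We use four standard facts.

- **(F1)** A polynomial $g$ of degree at most three in independent signs satisfies $(\mathbb Eg^4)^{1/2}\le27\,\mathbb Eg^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9).
- **(F2)** An $n\times K$ matrix of independent signs has operator norm at most $C_0(\sqrt n+\sqrt K+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F3)** If $\xi$ is a vector of independent signs and $0\preceq M\preceq I$, then $\Pr(\xi^\top M\xi<\tfrac12\operatorname{tr}M)\le2e^{-c_0\operatorname{tr}M}$. This is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), combined with $\|M\|_F^2\le\operatorname{tr}M$.
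- **(F4)** For $\zeta$-exp-concave losses, the exponentially weighted average of $M$ experts has cumulative regret at most $\zeta^{-1}\log M$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

### A.1 Proof of Lemma 1

Let $\zeta_i=x_i\{y_i-f(z_i)\}$. Let $h^0_{il}$ be $h_{il}$ centered in each of its two arguments. Rearranging (5) gives
$$\hat\beta_S-\beta_0=\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i)-\frac1{n(n-1)}\sum_{i<l}(h^0_{il}+h^0_{li}).$$
All summands have mean zero and are mutually orthogonal. Double centering is an orthogonal projection, so
$$\mathbb E\|h^0_{12}+h^0_{21}\|^2\le\mathbb E\|h_{12}+h_{21}\|^2=2\,\mathbb E\|h_{12}\|^2+2\,\mathbb E\langle h_{12},h_{21}\rangle .$$
Summing the variances proves the claim. ∎

### A.2 A Bayes lower bound

Let $X$ be the $n\times p$ covariate matrix. Give $\beta_0$ the prior $N(0,\delta I_p/p)$. Suppose that, given $z_1,\dots,z_n$, the label vector is $X\beta_0$ plus independent centered Gaussian noise with covariance $\Omega$. The posterior covariance of $\beta_0$ is $(X^\top\Omega^{-1}X+pI/\delta)^{-1}$.

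For a random positive definite $p\times p$ matrix, $\mathbb E\operatorname{tr}M^{-1}\ge p^2/\mathbb E\operatorname{tr}M$. Hence the prior average $\overline{\mathcal R}$ of the risk of any estimator satisfies
$$
\frac{\overline{\mathcal R}}p\ge\Bigl\{\frac{\mathbb E\operatorname{tr}X^\top\Omega^{-1}X}{np}+\frac p{n\delta}\Bigr\}^{-1}.\tag{6}
$$
Throughout, bars on $\mathcal R$, $V$ and $\mathbb Ey^2$ denote prior averages. Averaging (2) gives
$$
c_n\,\overline{\mathbb Ey^2}\ge\inf_{\hat\beta}\,n(\overline{\mathcal R}-\overline V)/p.\tag{7}
$$

**Lemma 8.** *Let $a(z)\in\mathbb R^m$ satisfy $\|a\|^2=m$. Let $\phi_j$ be finitely many orthonormal functions with finite fourth moments and $\mathbb E(a\phi_j)=0$. For $\tau_j>0$, put*
$$v_j=\frac{\tau_j}{1+(n-1)\tau_j},\qquad \bar v=\sum_jv_j,\qquad \ell=\sum_jv_j\phi_j^2.$$
*Let $A$ and $\Phi$ have rows $a(z_i)^\top$ and $(\phi_j(z_i))_j$, and let $\Omega=I+\Phi\operatorname{diag}(\tau)\Phi^\top$. Then*
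$$\frac{\mathbb E\operatorname{tr}A^\top\Omega^{-1}A}{nm}\le\frac1{1+\bar v}+\frac{\operatorname{Var}\ell}{(1+\bar v)^2}.$$

*Proof.* The ridge identity gives
$$\operatorname{tr}A^\top\Omega^{-1}A=\min_M\bigl\{\|A-\Phi M\|_F^2+\operatorname{tr}M^\top\operatorname{diag}(\tau)^{-1}M\bigr\}.$$
Take $M=b\operatorname{diag}(v)\Phi^\top A$ with $b=1/(1+\bar v)$. Row $i$ of $A-\Phi M$ is
$$\{1-b\ell(z_i)\}a(z_i)-b\sum_{l\ne i}\sum_jv_j\phi_j(z_i)\phi_j(z_l)a(z_l).$$
Given $z_i$, the terms indexed by $l$ are independent and centered. The expected squared norm of the row is therefore
$$m\Bigl\{\mathbb E(1-b\ell)^2+b^2(n-1)\sum_jv_j^2\Bigr\}.$$
Similarly, the penalty has expectation $nmb^2\sum_jv_j^2/\tau_j$.

Now $v_j^2(n-1+1/\tau_j)=v_j$ and $\mathbb E(1-b\ell)^2=b^2(1+\operatorname{Var}\ell)$. The total is $nmb^2(1+\bar v+\operatorname{Var}\ell)$, as claimed. ∎

Apply this to a normalized design, with any subset of the eigenfunctions of $T$. Take
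$$y=x^\top\beta_0+\sum_j\xi_j\phi_j+\varepsilon,$$
where $\xi_j\sim N(0,\tau_j)$ are independent parameters and $\varepsilon\sim N(0,1)$ is independent noise. By (3), $\overline V/p=1+\sum_j(1-t_j)\tau_j$. Combine (6), (7) and Lemma 8, and use $1/(b+u)\ge1/b-u/b^2$. This gives
$$
c_n\Bigl(1+\delta+\sum_j\tau_j\Bigr)\ge n\sum_j\{v_j-(1-t_j)\tau_j\}-n\operatorname{Var}\ell-(1+\bar v)^2\frac p\delta.\tag{8}
$$

### A.3 Proof of Theorem 2

(a) Fix $\epsilon\in(0,1)$. Choose
$$
\theta_j=\min(\alpha_j,1-\epsilon),\qquad \tau_j=\frac{\theta_j}{(n-1)(1-\theta_j)}.\tag{9}
$$
Then $v_j=\theta_j/(n-1)$. Since $1-t_j=(1-\alpha_j)^2$,
$$(n-1)\{v_j-(1-t_j)\tau_j\}=\theta_j-\frac{(1-\alpha_j)^2\theta_j}{1-\theta_j}\ge\theta_j^2\ge(1-\epsilon)^2\alpha_j^2 .$$
Moreover, $\bar v\le\sum_j\tau_j\le\operatorname{tr}T/\{\epsilon(n-1)\}$ and $\operatorname{Var}\ell=O(n^{-2})$. Letting $n\to\infty$ and then $\epsilon\to0$ in (8) yields
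$$\liminf c_n\ge\frac{D-p/\delta}{1+\delta}.$$
The supremum of the right side over $\delta>0$ is $(\sqrt{D+p}-\sqrt p)^2$.

(b) Take $S(z,z')=x^\top x'+\sum_j\alpha_j\phi_j(z)\phi_j(z')$. Since $2\alpha_j-\alpha_j^2=t_j$, equation (3) gives $p\,\mathbb E(y-f)^2=V$. Also,
$$\int S(z,z')^2\,d\mu(z)=p+\sum_j\alpha_j^2\phi_j(z')^2\le p+\Lambda D.$$
Thus $\mathbb E\|h_{12}\|^2\le p(p+\Lambda D)\,\mathbb Ey^2$. By Cauchy–Schwarz, $\mathbb E\langle h_{12},h_{21}\rangle\le\mathbb E\|h_{12}\|^2$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Write $\chi(z)\in\mathbb R^{J_2}$ for the vector of functions $s_kx_ix_l$ with $i<l$, where $J_2=K\binom p2$.

**Upper bound.** Let $\alpha_*=1-\sqrt{1-2/p}$, which is at least $1/p$. For $0\le\alpha\le\alpha_*$, take
$$S(z,z')=x^\top x'+s^\top s'+\alpha\,\chi(z)^\top\chi(z').$$
By (3),
$$\mathbb E(y-f)^2-V/p=(2/p-2\alpha+\alpha^2)\,\|\mathbb Ey\chi\|^2\le(2/p-2\alpha+\alpha^2)\,\mathbb Ey^2 .$$
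For every $z'$, we have $\int S(z,z')^2d\mu(z)=w$, where $w=p+K+\alpha^2J_2$. Hence $\mathbb E\|h_{12}\|^2=pw\,\mathbb Ey^2$.

For the cross term, symmetry of $S$ gives
$$\mathbb E\langle h_{12},h_{21}\rangle\le\mathbb E\{|x_1^\top x_2|\,S(z_1,z_2)^2y_2^2\}\le27\sqrt p\,w\,\mathbb Ey^2.$$
The last step applies Cauchy–Schwarz and (F1) conditionally on $(z_2,y_2)$. Lemma 1 now gives
$$c_n\le n\Bigl(\frac2p-2\alpha+\alpha^2\Bigr)+\frac n{n-1}\Bigl(1+\frac{27}{\sqrt p}\Bigr)(p+K+\alpha^2J_2).$$

If $t=\infty$, take $\alpha=\alpha_*$. The first term vanishes, and (4) gives $\limsup c_n/K\le3/2$. If $t<\infty$, take $\alpha=a/p$ with $a=\min(2t,1)$. Then
$$\limsup c_n/K\le2(1-a)t+1+a^2/2=g(t).$$

**Lower bound at the endpoints.** Put $\delta=\sqrt{p/K}$, so that $\delta\to0$ and $p/\delta=o(K)$. All eigenfunctions take values $\pm1$, so $\operatorname{Var}\ell=0$.

For $t=0$, use (8) with only the functions $s_k$ and with $\tau_j=H/(n-1)$, for a fixed $H>0$. This gives $\liminf c_n/K\ge H/(1+H)$. Let $H\to\infty$.

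For $t=\infty$, use (9). Then $\sum_j\tau_j\le pK/\{\epsilon(n-1)\}\to0$. Equations (8) and (4) give $\liminf c_n/K\ge\tfrac32(1-\epsilon)^2$. Let $\epsilon\to0$.

**Lower bound for $0<t<\infty$.** In this range $K/n\asymp n/J_2\asymp1/p$. Fix $h\in(0,1)$ and $H>0$, and keep the same $\delta$. Take
$$y=x^\top\beta_0+s^\top\gamma+\chi^\top\xi+\sigma\varepsilon,\qquad\gamma\sim N(0,\tau_1I),\quad\xi\sim N(0,\tau_2I),$$
with $\tau_1=H/n$, $\tau_2=h/J_2$ and $\sigma^2=1-h$. Then $\overline V/p=1-2h/p$ and $\overline{\mathbb Ey^2}\to1$.

Let $U$ and $\Phi$ have rows $s_i^\top$ and $\chi(z_i)^\top$. The noise covariance in (6) is
$$\Omega=\sigma^2I+\tau_1UU^\top+\tau_2\Phi\Phi^\top,$$
and its diagonal entries equal $\omega=1+K\tau_1$. Negating the surrogate vector of subject $i$ preserves the design law and $X$, and it negates $(\Omega^{-1})_{il}$ for every $l\ne i$. The off-diagonal terms therefore have mean zero. By the Schur complement formula,
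$$
\frac{\mathbb E\operatorname{tr}X^\top\Omega^{-1}X}{np}=\mathbb E(\Omega^{-1})_{nn}=\mathbb E\frac1{\omega-\Delta},\qquad\Delta=k^\top\Omega_-^{-1}k.\tag{10}
$$
Here a minus subscript deletes subject $n$, and $k=\tau_1U_-s_n+\tau_2\Phi_-\chi(z_n)$. Since $\Omega\succeq\sigma^2I$, we have $\omega-\Delta\ge\sigma^2$.

We first bound the mean of $\Delta$. Averaging over $z_n$ gives $\tau_1d_1+\tau_2d_2$, where
$$d_1=\tau_1\operatorname{tr}U_-^\top\Omega_-^{-1}U_-,\qquad d_2=\tau_2\operatorname{tr}\Phi_-^\top\Omega_-^{-1}\Phi_-.$$
Put $\Omega_2=\sigma^2I+\tau_2\Phi_-\Phi_-^\top$, so that $\Omega_2\preceq\Omega_-$. The eigenvalues of $\tau_2\Phi_-\Phi_-^\top$ average to $h$. Concavity of $u\mapsto u/(\sigma^2+u)$ then gives
$$d_2\le\operatorname{tr}(\tau_2\Phi_-\Phi_-^\top\Omega_2^{-1})\le\frac{nh}{\sigma^2+h}=nh.$$

By the Woodbury identity, $d_1=\operatorname{tr}G(I+G)^{-1}\le K$, where $G=\tau_1U_-^\top\Omega_2^{-1}U_-$. Apply Lemma 8 to $\Omega_2/\sigma^2$, with $a=s$ and sample size $n-1$. Since $n\tau_2\to0$,
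$$\frac{\mathbb E\operatorname{tr}G}K\le\frac{H}{\sigma^2+h/(1+n\tau_2/\sigma^2)}=H+o(1).$$
Concavity now gives $\mathbb Ed_1\le K\{H/(1+H)+o(1)\}$. Consequently,
$$
\mathbb E\Delta\le K\tau_1\frac H{1+H}+\frac{nh^2}{J_2}+o(1/p).\tag{11}
$$

We next bound the second moment. Given the first $n-1$ subjects, $\Delta$ is a sum of squares of polynomials of degree at most three in $z_n$. Minkowski's inequality and (F1) give
$$(\mathbb E\Delta^2)^{1/2}\le27(K\tau_1+nh\tau_2)=O(1/p).$$
Since $\omega\ge1$,
$$\frac1{\omega-\Delta}=\frac1\omega+\frac\Delta{\omega^2}+\frac{\Delta^2}{\omega^2(\omega-\Delta)}\le1-K\tau_1+(K\tau_1)^2+\Delta+\frac{\Delta^2}{\sigma^2}.$$

Insert this bound and (11) into (10) and (6). Using $1/(1-u)\ge1+u$ for $u<1$, we obtain
$$\frac{\overline{\mathcal R}-\overline V}p\ge\frac Kn\,\frac H{1+H}-\frac{nh^2}{J_2}+\frac{2h}p-o(K/n).$$
By (7),
$$\liminf c_n/K\ge\frac H{1+H}+2ht-2h^2t^2.$$
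The supremum over $H>0$ and $h\in(0,1)$ is $g(t)$. ∎

### A.5 Proof of Corollary 4

The computation leading to (4) applies within each block. The eigenfunctions are the sign-design eigenfunctions of that block, multiplied by $\sqrt B$ and by the block's indicator. The eigenvalue $1$ arises $BK$ times from the functions $s_k$, and the eigenvalue $2/d$ arises $BK\binom d2$ times from the remaining functions. In each of these two families, the sum of squared eigenfunctions is constant. Hence $\Lambda=1$ and $D\le\operatorname{tr}T^2\le3BK$, and Theorem 2(b) gives the upper bound.

For the lower bound, use the first family in (8), with $\tau_j=1/(n+BK)$ and $\delta=1$. Then $v_j\ge\tau_j/2$, $\bar v\le\sum_j\tau_j\le1$ and $\operatorname{Var}\ell=0$. The right side of (8) is at least
$$\tfrac14\min(n,BK)-4p\ge\tfrac18\min(n,BK).$$
The factor multiplying $c_n$ is at most three. ∎

### A.6 Proof of Theorem 5

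Take $y=\sum_{j\le J}\xi_j\phi_j+\varepsilon$ with $\xi\sim N(0,\tau I_J)$. Then
$$\Gamma_0\Sigma_\eta^{1/2}=\sum_j\xi_j\,\mathbb E(x\phi_j\tilde\eta^\top).$$
The matrices in this sum are orthogonal, with squared Frobenius norms $pt_j$. Also, $V(\hat\Gamma)-V=\|(\hat\Gamma-\Gamma_0)\Sigma_\eta^{1/2}\|_F^2$.

Let $\Phi$ be the matrix of eigenfunctions evaluated on the training sample. By convexity of the matrix inverse, the Bayes excess risk is at least
$$p\,\mathbb E\operatorname{tr}\{\operatorname{diag}(t)(\tau^{-1}I+\Phi^\top\Phi)^{-1}\}\ge\frac{p\tau\operatorname{tr}T}{1+n\tau}.$$
Since $\overline{\mathbb Ey^2}=1+J\tau$,
$$c_n^{\rm mat}\ge\frac{n\tau\operatorname{tr}T}{(1+n\tau)(1+J\tau)}.$$
Choose $\tau=(nJ)^{-1/2}$. On the sign design, $\operatorname{tr}T=pK$ and $J\le p^2K$. ∎

### A.7 Proof of Theorem 6

(a) Let $G(z')$ be the entrywise projection of $x'\tilde\eta'^\top$ onto $\mathcal H$. Then $\mathbb E\{G(z')y'\}=\Gamma_0\Sigma_\eta^{1/2}$. Put $u=x/\|x\|$ and
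$$S(z,z')=x^\top x'+\|x\|^{-1}u^\top G(z')\tilde\eta,$$
with $S=0$ and $u=0$ when $x=0$. Then $x(y-f)=uu^\top(\psi-\Gamma_0\eta)$, so $\mathbb E\|x\|^2(y-f)^2\le V$.

As functions of $z'$, the two terms of $S$ are orthogonal. Projection onto $\mathcal H$ is a contraction, so
$$\mathbb E\|x\|^2S(z,z')^2\le\mathbb E\|x\|^4+\mathbb E\{(u^\top x')^2(\eta^\top\Sigma_\eta^{-1}\eta')^2\}.$$
The first term is at most $\kappa p^2$ by (C1).

The second term is invariant under invertible linear maps of $e$. We may therefore take $\Sigma_0=I$, which gives $\Sigma_\eta\succeq I$. Fix $z$, and split $\Sigma_\eta^{-1}\eta$ into blocks $w_1,\dots,w_K\in\mathbb R^p$. By (C2), followed by Cauchy–Schwarz and (C1), the expectation over $z'$ is at most
$$\lambda\sum_k\mathbb E\{(u^\top x')^2(w_k^\top x')^2\}\le\lambda\kappa\sum_k\|w_k\|^2 .$$
Averaging over $z$ gives $\lambda\kappa\operatorname{tr}\Sigma_\eta^{-1}\le\lambda\kappa pK$. Therefore
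$$
\mathbb E\|x\|^2S(z,z')^2\le\kappa p(p+\lambda K).\tag{12}
$$
When $\mathbb E(y^2\mid z)\le1$, this also bounds $\mathbb E\|h_{12}\|^2$. Lemma 1 proves (a).

(b) Write $\mathcal L(f)=\mathbb E\|x\|^2(y-f)^2$. Condition (C2) passes to every subset $A$ of surrogates. Let $S_A$ be the kernel from (a) for that subset.

From $m$ observations, form $\hat f_A=m^{-1}\sum_lS_A(\cdot,z_l)y_l$ and clip it to $[-1,1]$. Clipping cannot increase the loss. The bias–variance decomposition and (12) give
$$\mathbb E\mathcal L(\hat f_A)\le V_A+\kappa p(p+\lambda K_*)/m .$$

On $m$ further observations, run exponential weights over the at most $(eK/K_*)^{K_*}$ candidates, and let $\hat f$ be the average of the $m$ predictors produced. The loss $\|x\|^2(y-f)^2$ is $1/(8\nu p)$-exp-concave on $[-1,1]$. By (F4) and convexity, $\mathbb E\mathcal L(\hat f)$ is at most the bound stated in (b).

Finally, train a copy $\hat f_i$ on observations $i-1,\dots,i-2m$, with indices taken modulo $n$. Set
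$$\hat\beta=\frac1n\sum_i\Bigl[x_i\{y_i-\hat f_i(z_i)\}+\int x\hat f_i\,d\mu\Bigr].$$
Summand $i$ has conditional mean $\beta_0$ given all observations other than $i$. Since $4m<n$, no two subjects lie in each other's training sets. The summands are therefore uncorrelated, and $\mathcal R(\hat\beta)\le\mathbb E\mathcal L(\hat f)$. ∎

### A.8 Proof of Theorem 7

We may assume that exactly $n$ labels are collected. Take
$$y=x^\top\beta_0+s^\top\gamma+\varepsilon,\qquad\beta_0\sim N(0,I/p),\quad\gamma\sim N(0,\tau I),\quad\tau=\frac1{K+nL}.$$
Then $V=p$, $\overline V_\pi=p(1+\pi\rho)$ and $\overline{\mathbb Ey^2}\le3$.

The selection probabilities depend only on observed data, so they cancel from the posterior. Thus (6) holds for the randomly selected set $A$, with $\delta=1$ and $\Omega_A=I+\tau U_AU_A^\top$. Here $X_A$ and $U_A$ are the covariate and surrogate matrices of $A$. Put $M_A=I-\Omega_A^{-1}$, so that $0\preceq M_A\preceq I$.

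There are at most $e^{nL}$ subsets of size $n$. Apply (F2) with $u^2=4nL$ and take a union bound. With probability at least $3/4$, every such subset satisfies $\tau\|U_A\|_{\rm op}^2\le C_1$, for an absolute constant $C_1$. On this event,
$$\operatorname{tr}M_A\ge\frac{\tau nK}{1+C_1}=\frac{n\rho}{1+C_1}.$$

Condition on surrogates for which this event holds, and apply (F3) to $I_p\otimes M_A$. If $p\rho\ge CL$ with $C$ large enough, then each $A$ satisfies
$$\operatorname{tr}X_A^\top M_AX_A\ge\tfrac12p\operatorname{tr}M_A$$
except with probability $2e^{-4nL}$. By a second union bound, both inequalities hold for all $A$ with probability at least $1/2$.

We always have $\operatorname{tr}X_A^\top\Omega_A^{-1}X_A=np-\operatorname{tr}X_A^\top M_AX_A\le np$. Hence, for any selection procedure,
$$\mathbb E\operatorname{tr}X_A^\top\Omega_A^{-1}X_A\le np(1-c_1\rho),\qquad c_1=\frac1{4(1+C_1)}.$$
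Equation (6) yields
$$(\overline{\mathcal R}-\overline V_\pi)/p\ge(c_1-\pi)\rho-p/n.$$
With $c=c_1/6$, the right side is at least $4c\rho$, which exceeds $c\rho\,\overline{\mathbb Ey^2}$. Some $P$ in the support of the prior therefore satisfies the claim. ∎
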